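# Unscaled rank-one updates with uniform eigenvalue bounds for linear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one method of Mohsen and Stoer solves $Ax=b$ in the least squares sense while updating approximations $H_k$ of a generalized inverse of $A$. It keeps $AH_k$ positive definite on the range of $A$ by rescaling, which spoils earlier secant equations and can make the condition number arbitrarily large. We replace the scaling by a delay of $d$ steps, where $d=1$ or $d$ is even. In exact arithmetic, for a real matrix of any rank and any $A$-related $H_0$, the new method terminates without breakdown. It satisfies exact secant equations on a subspace of codimension at most $d$ during the iteration, and all of them at the end. The nonzero eigenvalues of $AH_k$ obey bounds independent of $k$ and of the dimension, although the method uses no spectral bounds. If $1$ lies between the extreme nonzero eigenvalues of $AH_0$, the condition number never exceeds its initial value by more than a factor $12$ for $d=1$, or $(d/(d-1))^2$ for even $d$. Two lower bounds for rules based on Krylov data complement these results.

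**Key words.** linear least squares problems, symmetric rank-one update, pseudoinverse, condition number, Krylov spaces

**AMS subject classifications.** 65F10, 65F20, 65F35

## 1. Introduction.

Let $A$ be a real $m\times n$-matrix. Variable metric methods for minimizing $\|b-Ax\|$ compute iterates $x_k$ together with $n\times m$-matrices $H_k$ that approximate a generalized inverse of $A$ and can precondition further right-hand sides. For this use, the restriction $D_k$ of $AH_k$ to the range of $A$ should be symmetric positive definite (s.p.d.) and well conditioned. In addition, $H_k$ should retain the secant equations $H_kAy_i=y_i$ for the earlier steps $y_i$.

The rank-two DFP and BFGS updates have these properties. Fletcher [9] showed that they move the eigenvalues monotonically towards $1$, and versions for rectangular systems are given in [15]. The symmetric rank-one (SR1) update needs only one vector per correction, but it may be undefined or lose definiteness.

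Mohsen and Stoer [16] avoid both failures by multiplying $H_k$ by a factor $\gamma_k>0$ before each update. Their main result [16, Theorem 4.1] states, for $A$ of maximal rank, that the method terminates, that all $D_k$ are s.p.d., and that
$$H_kAy_i=\gamma_{i+1}\cdots\gamma_{k-1}\,y_i,\qquad i<k .$$
Their recovery of the pseudoinverse $A^+$ assumes that all $\gamma_k$ equal $1$. Their estimate of the condition number $\kappa(D_k)$ loses a factor in every step, and they expect only heuristically that its final value is small [16, Remark 4.4]. Example 5.1 below shows that this value is unbounded for $3\times3$-matrices with $\kappa(D_0)\le30$.

In this paper we keep the iterates of [16] and remove the scaling. The algorithm holds back $d$ directions and applies the ordinary SR1 formula to a suitable combination of these and the newest one. For $d=1$ we prove, for all $k$,
$$\|D_k\|\le\|D_0\|+\max(2,\|D_0\|),\qquad \|D_k^{-1}\|\le\|D_0^{-1}\|+3 .$$
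For even $d$, each of the two norms exceeds its initial value $\lambda$ by at most
$$\frac1{1+\lambda+\dots+\lambda^{d-2}} .$$
The essential point is that the losses of the single steps do not accumulate. The matrix $A$ may have any rank, and $H_0$ need only be $A$-related (Section 2). If $H_0$ maps into the range of $A^T$, as $H_0=A^T$ does, then runs with sufficiently many right-hand sides produce $A^+$ after exactly $\operatorname{rk}(H_0-A^+)$ rank-one corrections, the least possible number.

The price is that, until the end of a run, the secant equations hold only on a subspace of codimension at most $d$. Section 5 shows that codimension zero cannot be guaranteed with one symmetric rank-one correction per step, even after an initial scaling based on a fixed number of Krylov moments. It also shows that, for deterministic rules using only the computed Krylov vectors, the worst-case excess in the norms cannot decay faster than geometrically in $d$. All results refer to exact arithmetic.

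## 2. Rank-one updating without scaling.

We write $(x,y)=x^Ty$, $\|\cdot\|$ for the Euclidean and the spectral norm, and $[[u_1,\dots,u_k]]$ for a linear span. For symmetric operators, $B\preceq C$ means that $C-B$ is positive semidefinite. The *compression* of an operator to a subspace is its restriction followed by the orthogonal projection onto that subspace. Let $A\ne0$ have rank $\rho$ and range $\mathcal R=\mathcal R(A)$, and let $P$ be the orthogonal projector onto $\mathcal R$.

As in [16], $H$ is called *$A$-related* if $AH$ is symmetric positive semidefinite and $x^TAHx=0$ implies $A^Tx=0$ and $Hx=0$. The following characterization extends [16, Proposition 2.1] to arbitrary rank.

PROPOSITION 2.1. *A matrix $H$ is $A$-related if and only if $H=HP$ and $D:=AH|_{\mathcal R}$ is an s.p.d. operator on $\mathcal R$. In this case $G:=HD^{-1}P$ satisfies*
$$AG=P,\qquad H=GDP. \tag{2.1}$$
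*If moreover $\mathcal R(H)\subset\mathcal R(A^T)$, then $G=A^+$.*

*Proof.* Let $H$ be $A$-related. The symmetric matrix $AH$ maps into $\mathcal R$, so it vanishes on $\mathcal R^\perp$, and hence so does $H$. A vector $x\in\mathcal R$ with $(Dx,x)=0$ satisfies $A^Tx=0$ and is therefore zero.

Conversely, the two conditions give $AH=PDP$, and $x^TAHx=0$ implies $Px=0$. The identities (2.1) are immediate. Under the range condition, $G=A^+AG=A^+P=A^+$. □

From now on, $G$ is the generalized inverse that belongs to the starting matrix $H_0$. Let $H=GDP$, and let $s\in\mathcal R$ be a vector for which $Gs$ is known. The SR1 update with the *secant vector* $s$ is
$$H^*=H+\frac{uv^T}{(v,s)},\qquad u:=Gs-Hs,\quad v:=Au=s-Ds. \tag{2.2}$$
Since $u=Gv$, we have $H^*=G\,U(D,s)P$, where
$$U(D,s):=D+\frac{vv^T}{(v,s)},\qquad v=s-Ds .$$
If $v=0$, we put $H^*=H$ and $U(D,s)=D$. The update is undefined only if $v\neq0$ and $(v,s)=0$. Because $v$ is orthogonal to all fixed vectors of $D$,
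$$U(D,s)s=s,\qquad\text{and}\qquad Dx=x\ \Longrightarrow\ U(D,s)x=x. \tag{2.3}$$
Thus a nonzero correction lowers the rank of $D-I$ by exactly one. This is Wedderburn's rank reduction; see [5].

Several ways of keeping $U(D,s)$ definite are known. If $D_0\preceq I$ or $D_0\succeq I$, the SR1 matrices approach $I$ monotonically; see Davidon [7] and Goldfarb [11]. One can enforce this by scaling $H_0$, but that requires a guaranteed eigenvalue bound and moves the eigenvalues that already equal $1$. Scaling in each step, as in [16], goes back to Kleinmichel [13] and Spedicato [18]. See Wolkowicz [20] for the optimal conditioning of a single step, and [19] for a recent limited-memory version.

The closest unscaled method is that of Forsgren and Odland [10, Proposition 3]. Their rank-one updates preserve definiteness and generate the conjugate gradient directions, but satisfy the secant equations only up to scalar factors. The recent analysis in [3, Proposition 3.8] assumes nonzero SR1 denominators, and the estimates for SR1 preconditioners in [2] use positive ones. We know of no earlier SR1 scheme on Krylov data with eigenvalue bounds that are uniform in $k$, hold for arbitrary s.p.d. $D_0$, and need no spectral input.

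The idea of recombining or postponing secant data appears in Davidon [8] and in Cullum and Brayton [6]. Looking ahead to avoid a small pivot is familiar from Bunch's strategy for tridiagonal matrices [4] and from composite step methods [1].

## 3. Choosing the secant vector.

We first record three standard facts.

LEMMA 3.1. *Let $D$ be s.p.d.*

1. *If $(Ds,s)<(s,s)$ or $Ds=s$, then $U(D,s)\succeq D$.*
2. *If $(D^{-1}s,s)<(s,s)$ or $Ds=s$, then $U(D,s)$ is defined, $U(D,s)^{-1}=U(D^{-1},s)$, and $0\prec U(D,s)\preceq D$.*
3. *If $D\preceq I$, then $U(D,s)$ is defined for every $s$, and $D\preceq U(D,s)\preceq I$.*

*Proof.* We may assume $v\ne0$. In part 1 the denominator is positive.

In part 2, $B:=U(D^{-1},s)\succeq D^{-1}$ by part 1, and $Bs=s$. The symmetric operator $B^{-1}-D$ has rank one and maps $s$ to $v$, so it equals $vv^T/(v,s)$.

In part 3, the Cauchy–Schwarz inequality for the form $I-D$ gives $(v,x)^2\le(v,s)\,((I-D)x,x)$ for all $x$. Hence $(v,s)>0$ and $U(D,s)\preceq I$. □

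In the algorithm we will have an s.p.d. operator $D$, a subspace $W$ of dimension $d$, and a unit vector $q\perp W$ such that
$$DW\subset W^+:=W\oplus[[q]]. \tag{3.1}$$
The secant vector is chosen as follows.

**Rule 1** ($d=1$). Let $W=[[w]]$ with $\|w\|=1$. Take $s:=w$ if $(Dw,w)\le\frac12$ or $\|Dw\|\le1$. Otherwise take $s:=Dw$.

**Rule 2** ($d=2\nu$, $\nu\ge1$). Let $J$ be the compression of $D$ to $W^+$. From an orthonormal eigenbasis of $J$ select $\nu+1$ vectors whose eigenvalues are (a) all $\le1$, or (b) all $\ge1$. In their span $V$ choose $w\ne0$ with
$$(J^iw,q)=0,\qquad 0\le i<\nu. \tag{3.2}$$
Take $s:=w$ in case (a) and $s:=J^\nu w$ in case (b).

These choices are possible because $J$ has order $2\nu+1$ and (3.2) consists of $\nu$ homogeneous equations.

PROPOSITION 3.2. *Under (3.1), both rules give a nonzero vector $s\in W^+$ for which $U(D,s)$ is defined and s.p.d.*

*Proof.* For Rule 1 put $\theta:=(Dw,w)$ and $\eta:=\|Dw\|\ge\theta$. In the first alternative, $\theta<1$ or $Dw=w$, so part 1 of Lemma 3.1 applies. In the second, $(D^{-1}s,s)=\theta\le\eta<\eta^2=(s,s)$, so part 2 applies.

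For Rule 2, (3.2) means that $J^iw\in W$ for $i<\nu$. By (3.1), $J^iw=D^iw$ for $i\le\nu$. In case (a), $Ds=Js$, and therefore $(Ds,s)\le(s,s)$. In case (b), $D^{-1}s=J^{-1}s$, and therefore $(D^{-1}s,s)\le(s,s)$. In both cases equality forces $Ds=s$, and Lemma 3.1 applies again. □

The rest of this section prepares the eigenvalue bounds for Rule 2. As in Gauss quadrature [12], the rule preserves certain moments, here up to degree $d-2$. We therefore replace the resolvent function $1/(\Lambda-t)$ by a majorant that is a polynomial of this degree on $[0,1]$. For $\lambda>0$ define
$$\Lambda=\Lambda(\lambda):=\lambda+\frac1{1+\lambda+\dots+\lambda^{d-2}},\qquad
\psi(t):=\begin{cases}\sum_{i=0}^{d-2}t^i/\lambda^{i+1},&0\le t\le1,\\[2pt] 1/(\Lambda-t),&1\le t<\Lambda.\end{cases} \tag{3.3}$$
Since $\Lambda-1=\lambda^{d-1}/(1+\dots+\lambda^{d-2})$, we have $\Lambda>1$, and the two formulas agree at $t=1$.

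Comparing coefficients shows that $\psi'\le\psi^2$ on $(0,1)$. Hence $t+1/\psi(t)$ is nondecreasing. It equals $\lambda$ at $0$ and $\Lambda$ on $[1,\Lambda)$. It follows that, for $t\ne t'$ in $[0,\Lambda)$,
$$\psi(t)\ge\frac1{\Lambda-t},\qquad \lambda\psi(t)\le1+t\psi(t),\qquad \frac{\psi(t')-\psi(t)}{t'-t}\le\psi(t)\psi(t'). \tag{3.4}$$

The last inequality yields a one-sided Sherman–Morrison formula for $\psi$. The proof uses divided differences in the manner of Löwner [14].

LEMMA 3.3. *Let $M$ and $M'=M+\tau xx^T$, $\tau\ge0$, be symmetric with eigenvalues in $[0,\Lambda)$. Then $h:=(\psi(M)x,x)$ and $h':=(\psi(M')x,x)$ satisfy $h'-h\le\tau hh'$, that is,*
$$(1+\tau h')(1-\tau h)\le1 .$$

*Proof.* Let $u_i$ and $u_j'$ be orthonormal eigenbases of $M$ and $M'$, with eigenvalues $t_i$ and $t_j'$. Put $\xi_i=(x,u_i)$ and $\xi_j'=(x,u_j')$. Then $(t_j'-t_i)(u_i,u_j')=\tau\xi_i\xi_j'$, so by (3.4)
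$$h'-h=\sum_{i,j}\xi_i\xi_j'(u_i,u_j')\bigl(\psi(t_j')-\psi(t_i)\bigr)
=\tau\sum_{t_i\ne t_j'}\xi_i^2\xi_j'^2\,\frac{\psi(t_j')-\psi(t_i)}{t_j'-t_i}\le\tau hh' .\qquad\square$$

Now fix $\lambda_+,\lambda_->0$ and define $\Lambda_\pm$ and $\psi_\pm$ by (3.3). On the interval $\Omega:=(1/\Lambda_-,\Lambda_+)$, which contains $1$, put
$$\chi(\theta):=\frac1\theta+\frac{\psi_-(1/\theta)}{\theta^2}.$$
By (3.3) and (3.4),
$$\chi(\theta)\ge\frac1{\theta-1/\Lambda_-},\quad\text{with equality for }\theta\le1. \tag{3.5}$$

We call a bordered matrix
$$X=\begin{bmatrix}\Theta&c\\c^T&a\end{bmatrix},\qquad a\in\mathbb R,$$
*admissible* if it is s.p.d. and the eigenvalues of $\Theta$ lie in $\Omega$. The block $\Theta$ may be empty. For such $X$ define
$$F_+(X):=\lambda_+-a-c^T\psi_+(\Theta)c,\qquad F_-(X):=a-1/\lambda_--c^T\chi(\Theta)c .$$
These numbers do not depend on the orthonormal basis used for $\Theta$. By (3.4) and (3.5), they are lower bounds for two Schur complements:
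$$\begin{aligned}
F_+(X)&\le\Lambda_+-a-c^T(\Lambda_+I-\Theta)^{-1}c,\\
F_-(X)&\le a-1/\Lambda_--c^T(\Theta-I/\Lambda_-)^{-1}c .
\end{aligned} \tag{3.6}$$
With $f:=\Theta^{-1}c$ and $\sigma:=a-c^Tf>0$ we also have
$$X^{-1}=\begin{bmatrix}\Theta^{-1}&0\\0&0\end{bmatrix}+\frac1\sigma\begin{bmatrix}-f\\1\end{bmatrix}\begin{bmatrix}-f\\1\end{bmatrix}^T,\qquad
F_-(X)=\sigma-\frac1{\lambda_-}-f^T\psi_-(\Theta^{-1})f. \tag{3.7}$$

The next lemma describes the effect of adding a direction, and the one after it the effect of an update. We write $e$ for the last unit vector.

LEMMA 3.4. *If $X$ is admissible and $F_\pm(X)>0$, then the eigenvalues of $X$ lie in $\Omega$, and*
$$(\psi_+(X)e,e)\le1/F_+(X),\qquad(\chi(X)e,e)\le1/F_-(X).$$

*Proof.* By (3.6), $\Lambda_+I-X$ and $X-I/\Lambda_-$ are positive definite. This is the first assertion.

1\. Put $x:=\Theta^{-1/2}c$ and $C:=[\Theta^{1/2}\ \ x]$. Then
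$$X_0:=C^TC=X-\sigma ee^T,\qquad CC^T=\Theta+xx^T,\qquad Ce=x,$$
and both $C^TC$ and $CC^T$ have their eigenvalues in $[0,\Lambda_+)$. Let
$$h:=(\psi_+(\Theta)x,x),\qquad h':=(\psi_+(CC^T)x,x),\qquad h_0:=(\psi_+(X_0)e,e).$$
Apply the second inequality of (3.4) to $\Theta$ and to $X_0$, and use $X_0\psi_+(X_0)=C^T\psi_+(CC^T)C$. This gives
$$\lambda_+h\le c^T\Theta^{-1}c+c^T\psi_+(\Theta)c=\lambda_+-\sigma-F_+(X),\qquad \lambda_+h_0\le1+h' .$$
By Lemma 3.3,
$$\frac1{h_0}\ge\frac{\lambda_+}{1+h'}\ge\lambda_+(1-h)\ge\sigma+F_+(X).$$
Lemma 3.3, applied once more to $X=X_0+\sigma ee^T$, yields $1/(\psi_+(X)e,e)\ge1/h_0-\sigma\ge F_+(X)$.

2\. Now write (3.7) as $X^{-1}=M+xx^T/\sigma$, with $M=\operatorname{diag}(\Theta^{-1},0)$ and $x^T=[-f^T\ \ 1]$. Since $\psi_-(0)=1/\lambda_-$, we have $h:=(\psi_-(M)x,x)=\sigma-F_-(X)$. Put $h':=(\psi_-(X^{-1})x,x)$. From $X^{-1}e=x/\sigma$ and Lemma 3.3,
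$$(\chi(X)e,e)=\frac1\sigma\Bigl(1+\frac{h'}\sigma\Bigr)\le\frac1{\sigma-h}=\frac1{F_-(X)} .\qquad\square$$

LEMMA 3.5. *Let $X$ be admissible, let $V$ be an invariant subspace of $\Theta$, and let $w\in V$ satisfy $c^T\Theta^iw=0$ for $0\le i<\nu$. Suppose that*

(a) *$\Theta\preceq I$ on $V$ and $s=w$, or*

(b) *$\Theta\succeq I$ on $V$ and $s=\Theta^\nu w$.*

*Extend $s$ by a last component $0$. Then $X^*:=U(X,s)$ is defined and admissible, and $F_\pm(X^*)\ge F_\pm(X)$.*

*Proof.* We begin with an observation used in both cases. Let $M$ be s.p.d., let $V$ be invariant under $M$ with $M\preceq I$ on $V$, and let $g^TM^is=0$ for $0\le i<\nu$. By part 3 of Lemma 3.1, $M^*:=U(M,s)$ satisfies $M\preceq M^*\preceq I$ on $V$, and $M^*=M$ on $V^\perp$.

Let $g_V$ be the component of $g$ in $V$. The vector $s-Ms$ is orthogonal to $M^ig_V$ for $i\le\nu-2$. By induction, $(M^*)^ig_V=M^ig_V$ for $i\le\nu-1$. Taking scalar products gives $g_V^T(M^*)^ig_V=g_V^TM^ig_V$ for $i\le2\nu-2=d-2$. Therefore
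$$g^T\psi(M^*)g=g^T\psi(M)g \tag{3.8}$$
for each function (3.3) that is defined on the spectrum of $M$.

(a) Since $c^Ts=0$, the update leaves $a$ and $c$ unchanged and replaces $\Theta$ by $\Theta^*=U(\Theta,s)$. Take $M=\Theta$ and $g=c$ above. Then $X^*\succeq X$ is admissible, and $F_+$ is unchanged by (3.8). On $V$, (3.5) gives
$$\chi(\Theta^*)=(\Theta^*-I/\Lambda_-)^{-1}\preceq(\Theta-I/\Lambda_-)^{-1}=\chi(\Theta).$$
Hence $F_-$ does not decrease.

(b) Take $M=\Theta^{-1}$ and $g=f$. This is allowed because $f^TM^is=c^T\Theta^{\nu-1-i}w=0$ for $i<\nu$. In particular $f^Ts=0$, so by (3.7), $X^{-1}s$ is $Ms$ extended by $0$.

Part 2 of Lemma 3.1 now shows that $0\prec X^*\preceq X$, and that $(X^*)^{-1}$ arises from (3.7) by replacing $\Theta^{-1}$ with $M^*$. The last column of the inverse determines $f$ and $\sigma$. Hence these are unchanged, and $\Theta^*=(M^*)^{-1}$. Thus $I\preceq\Theta^*\preceq\Theta$ on $V$ and $\Theta^*=\Theta$ on $V^\perp$, so $X^*$ is admissible. By (3.7) and (3.8), $F_-$ is unchanged.

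The vectors $c^*=\Theta^*f$ and $c=\Theta f$ have the same component in $V^\perp$, so $V^\perp$ makes the same contribution to $F_+(X^*)$ and to $F_+(X)$. The remaining amount subtracted from $\lambda_+$ in $F_+(X)$ is
$$a+c_V^T(\Lambda_+I-\Theta)^{-1}c_V=\max_{\xi\in V}\left\{\begin{bmatrix}\xi\\1\end{bmatrix}^TX\begin{bmatrix}\xi\\1\end{bmatrix}-\Lambda_+\|\xi\|^2\right\}.$$
The same formula holds for $X^*$. Since $X^*\preceq X$, we obtain $F_+(X^*)\ge F_+(X)$. □

## 4. The delayed algorithm and its main properties.

The directions that have not yet been used for an update span a subspace $W_k$. The algorithm needs $G$ only on linear combinations of the vectors $z_i=Ay_i$, where it is known from $Gz_i=y_i$.

**Algorithm:** *Given are $A$, $b$, $x_0$, an $A$-related $H_0$, and a delay $d\in\{1,2,4,6,\dots\}$. Put $W_0:=\{0\}$.*

For $k=0,1,\dots$ carry out steps 1–3.

1. Compute $r_k:=b-Ax_k$ and $p_k:=H_kr_k$. If $p_k=0$, leave the loop and go to step 4.
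2. With the orthogonal projection $\hat w$ of $Ap_k$ onto $W_k$, compute
$$\hat p_k:=p_k-G\hat w,\qquad \alpha_k:=(A\hat p_k,r_k)/(A\hat p_k,A\hat p_k),$$
$$y_k:=\alpha_k\hat p_k,\qquad z_k:=Ay_k,\qquad x_{k+1}:=x_k+y_k,\qquad W_k^+:=W_k\oplus[[z_k]] .$$
3. If $k<d$, put $H_{k+1}:=H_k$ and $W_{k+1}:=W_k^+$. Otherwise choose $s_k$ by Rule 1 or Rule 2, with $D=D_k:=AH_k|_{\mathcal R}$, $W=W_k$ and $q=z_k/\|z_k\|$. Compute $H_{k+1}$ by (2.2) with $s=s_k$, and put $W_{k+1}:=W_k^+\cap s_k^\perp$.

After the loop:

4. Apply (2.2) successively to the vectors of an orthonormal eigenbasis of $D_k|_{W_k}$. Return $x_k$ and the resulting matrix $\bar H$.

With $\bar r:=Pr_0$ we define
$$\mathcal K:=[[\bar r,D_0\bar r,D_0^2\bar r,\dots]],\qquad l:=\dim\mathcal K\le\rho,\qquad Z_k:=[[D_0\bar r,\dots,D_0^k\bar r]] .$$

THEOREM 4.1. *Let $A\ne0$ be a real $m\times n$-matrix of any rank, let $H_0$ be $A$-related, and let $d=1$ or $d\ge2$ be even. Let $\lambda_+\ge\|D_0\|$ and $\lambda_-\ge\|D_0^{-1}\|$. For all $b$ and $x_0$ the algorithm is well defined and leaves the loop at $k=l$, with the least squares solution $x_l=x_0+Gr_0$. Moreover, the following holds for $0\le k\le l$.*

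1. *$H_k$ is $A$-related.*
2. *The vectors $z_0,\dots,z_{k-1}$ form an orthogonal basis of $Z_k$, and $r_k\perp Z_k$.*
3. *The space $S_k:=Z_k\cap W_k^\perp$ has dimension $\max(k-d,0)$, and*
$$H_k\sum_{i<k}\xi_iz_i=\sum_{i<k}\xi_iy_i\qquad\text{whenever }\sum_{i<k}\xi_iz_i\in S_k .$$
4. *If $d=1$, then*
$$\|D_k\|\le\lambda_++\max(2,\lambda_+),\qquad\|D_k^{-1}\|\le\lambda_-+3. \tag{4.1}$$
*If $d$ is even, then*
$$\|D_k^{\pm1}\|\le\lambda_\pm+\frac1{1+\lambda_\pm+\dots+\lambda_\pm^{d-2}}. \tag{4.2}$$
*These bounds also hold throughout step 4.*
5. *$\bar H$ is $A$-related, and it equals $G$ on $\mathcal K$ and $H_0$ on $\mathcal K^\perp$. In particular, $\bar Hz_i=y_i$ for all $i<l$, and $\bar H=G$ if $l=\rho$.*

*Proof.* We have $\dim Z_k=k$ for $k\le l$, and $Z_k=\mathcal K$ for $k\ge l$. Let $q_0,\dots,q_{l-1}$ be orthonormal with $Z_k=[[q_0,\dots,q_{k-1}]]$. Since $D_0Z_k\subset Z_{k+1}$, the matrix $T$ of $D_0|_{\mathcal K}$ in this basis is tridiagonal:
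$$D_0q_k=\beta_{k-1}q_{k-1}+a_kq_k+\beta_kq_{k+1},\qquad\beta_{-1}=\beta_{l-1}=0 .$$

1\) *The iteration.* We prove by induction the following statement $(P_k)$.

- (i) $H_k=GD_kP$, where $D_k$ is s.p.d. and $\mathcal R(D_k-D_0)\subset Z_{k+1}$.
- (ii) For $i<k$, $z_i$ is a nonzero multiple of $q_i$ and $y_i=Gz_i$. Also $r_k\perp Z_k$.
- (iii) $W_k\subset Z_k$ has dimension $\min(k,d)$, and $D_k=I$ on $S_k$.

$(P_0)$ is clear. Assume $(P_k)$ with $k<l$. The vector $Pr_k\in\bar r+Z_k$ is nonzero, because $\bar r,\dots,D_0^k\bar r$ are linearly independent. Hence $Ap_k=D_kPr_k$ satisfies $(Ap_k,r_k)>0$, and $p_k\ne0$.

By (i), $Ap_k\in Z_{k+1}$. For $s\in S_k$ we have $(Ap_k,s)=(r_k,s)=0$. Therefore $A\hat p_k=Ap_k-\hat w$ lies in $Z_{k+1}\cap Z_k^\perp=[[q_k]]$, and $(A\hat p_k,r_k)=(Ap_k,r_k)>0$. So $z_k$ is a nonzero multiple of $q_k$, and the choice of $\alpha_k$ gives $r_{k+1}\perp Z_{k+1}$. From $p_k=GAp_k$ we obtain $y_k=Gz_k$.

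If $k<d$, this proves $(P_{k+1})$. Otherwise note that $D_kW_k\subset Z_{k+1}\cap S_k^\perp=W_k^+$, which is (3.1). By Proposition 3.2, $D_{k+1}$ is defined and s.p.d. The vector $s_k-D_ks_k$ lies in $Z_{k+2}$, and by (2.3), $D_{k+1}=I$ on $S_{k+1}=S_k\oplus[[s_k]]$. Thus $(P_{k+1})$ holds.

For $k=l$, the vector $Pr_l$ lies in $\mathcal K$ and is orthogonal to $Z_l=\mathcal K$. Hence $Pr_l=0$ and $p_l=0$, and $x_l=x_0+G(r_0-r_l)=x_0+Gr_0$ is a least squares solution. This proves parts 1–3.

2\) *Step 4.* By $(P_l)$, the spaces $\mathcal K$ and $W_l$ are invariant under $D_l$, and $D_l=D_0$ on $\mathcal R\cap\mathcal K^\perp$. An update along an eigenvector replaces its eigenvalue by $1$ and changes nothing else. This proves part 5, and shows that step 4 preserves (4.1) and (4.2), whose right-hand sides exceed $1$.

3\) *The bounds for $d=1$.* For $1\le k\le l$ let $W_k=[[w_k]]$ with $\|w_k\|=1$. Put $\theta_k:=(D_kw_k,w_k)$ and $L:=\max(2,\lambda_+)$. We claim that all $x\in\mathcal R\cap S_k^\perp$ satisfy
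$$(D_kx,x)\le(D_0x,x)+L\,(x,w_k)^2, \tag{4.3}$$
$$(D_k^{-1}x,x)\le(D_0^{-1}x,x)+\min(3,1/\theta_k)\,(x,w_k)^2. \tag{4.4}$$
Since $D_k=I$ on $S_k$, this implies (4.1).

The claim holds for $k=1$, because $D_1=D_0$. In the induction step we omit the index $k$ and mark the index $k+1$ by a star. Write $Dw=\theta w+cq$ and $\eta^2=\|Dw\|^2=\theta^2+c^2$. Let $x\in\mathcal R$ be orthogonal to $S^*=S\oplus[[s]]$.

Suppose first that $\theta\le\frac12$ or $\eta\le1$, so that $s=w$. Then $(x,w)=0$ and $w^*=\pm q$. As $D^*\succeq D$, (4.4) carries over. If $Dw=w$, so does (4.3). Otherwise $\theta<1$ and
$$(D^*x,x)=(Dx,x)+\frac{c^2}{1-\theta}(x,q)^2\le(D_0x,x)+\frac{c^2}{1-\theta}(x,w^*)^2 .$$
If $\eta\le1$, then $c^2/(1-\theta)\le1+\theta\le2$. If $\theta\le\frac12$, the definiteness of $D$ and (4.3) for the vector $q$ give $c^2\le\theta\,(Dq,q)\le\theta\lambda_+$, whence $c^2/(1-\theta)\le\lambda_+$. In both cases (4.3) follows.

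Suppose now that $\theta>\frac12$ and $\eta>1$, so that $s=Dw$. The vector $w$ lies in $[[s,w^*]]$, and $(w,w^*)^2=1-\theta^2/\eta^2$. Therefore
$$(x,w)^2=\frac{c^2}{\eta^2}(x,w^*)^2\le(x,w^*)^2. \tag{4.5}$$
As $D^*\preceq D$, (4.3) carries over. By part 2 of Lemma 3.1,
$$((D^*)^{-1}x,x)=(D^{-1}x,x)+\frac{(x,w)^2}{\eta^2-\theta}. \tag{4.6}$$
Combining (4.4)–(4.6), we obtain $((D^*)^{-1}x,x)\le(D_0^{-1}x,x)+\tau(x,w^*)^2$ with
$$\tau:=\Bigl(\frac1\theta+\frac1{\eta^2-\theta}\Bigr)\frac{c^2}{\eta^2}=\frac1\theta+\frac{1-\theta}{\eta^2-\theta}<3 .$$

It remains to show that $\tau\le1/\theta^*$. The Cauchy–Schwarz inequality gives $(D^{-1}x,x)\ge(x,w)^2/\theta$. With (4.5) and (4.6) this yields $((D^*)^{-1}x,x)\ge\tau(x,w^*)^2$. The vector $x=D^*w^*$ is orthogonal to $S^*$, and inserting it gives $\theta^*\ge\tau(\theta^*)^2$. The induction is complete.

4\) *The bounds for even $d$.* The algorithm does not depend on $\lambda_\pm$, so by continuity we may assume $\lambda_\pm>\|D_0^{\pm1}\|$. We may also assume $l\ge1$. Then $\lambda_+I-T$ and $T-I/\lambda_-$ are positive definite. Their pivots in Gaussian elimination are positive and satisfy
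$$\begin{aligned}
g_0^+&=\lambda_+-a_0,& g_{k+1}^+&=\lambda_+-a_{k+1}-\beta_k^2/g_k^+,\\
g_0^-&=a_0-1/\lambda_-,& g_{k+1}^-&=a_{k+1}-1/\lambda_--\beta_k^2/g_k^- .
\end{aligned}$$
For $k<l$ let $J_k$ be the compression of $D_k$ to $W_k^+$, written in an orthonormal basis that ends with $q_k$. We claim that
$$J_k\text{ is admissible and }F_\pm(J_k)\ge g_k^\pm,\qquad0\le k<l. \tag{4.7}$$

For $J_0=[a_0]$ this holds with equality. Assume (4.7) for some $k\le l-2$. By $(P_k)$, $D_kq_j=D_0q_j$ for $j>k$. Hence the compression of $D_k$ to $W_k^+\oplus[[q_{k+1}]]$ is
$$X=\begin{bmatrix}J_k&\beta_ke\\\beta_ke^T&a_{k+1}\end{bmatrix}.$$
By Lemma 3.4, $X$ is admissible and
$$\begin{aligned}
F_+(X)&=\lambda_+-a_{k+1}-\beta_k^2(\psi_+(J_k)e,e)\ge g_{k+1}^+,\\
F_-(X)&=a_{k+1}-1/\lambda_--\beta_k^2(\chi(J_k)e,e)\ge g_{k+1}^- .
\end{aligned}$$
If $k<d$, then $J_{k+1}=X$. Otherwise $s_k$ and $D_ks_k$ lie in $W_k^+\oplus[[q_{k+1}]]$, so the compression of $D_{k+1}$ to this space is $X^*=U(X,s_k)$. By (3.2), Lemma 3.5 applies. In an orthonormal basis that begins with $s_k/\|s_k\|$ and ends with $q_{k+1}$, we have $X^*=\operatorname{diag}(1,J_{k+1})$. Thus $J_{k+1}$ is admissible and $F_\pm(J_{k+1})=F_\pm(X^*)\ge F_\pm(X)$. This proves (4.7).

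Now let $k<l$. On $S_k$ and on $\mathcal R\cap\mathcal K^\perp$, the operator $D_k$ equals $I$ and $D_0$, respectively. On $\mathcal K\cap S_k^\perp$ it consists of $J_k$ and the trailing part of $T$ with indices greater than $k$, coupled by $\beta_k$.

On this last space, eliminate from $\Lambda_+I-D_k$ the positive definite block that belongs to $W_k$. The Schur complement is tridiagonal, and by (3.6) and (4.7) its first diagonal entry is at least $g_k^+$. Compare it with the positive definite matrix that remains of $\lambda_+I-T$ after $k$ elimination steps. The off-diagonal entries agree, and the diagonal entries of the former are at least as large. Hence $D_k\prec\Lambda_+I$. The same comparison of $D_k-I/\Lambda_-$ with $T-I/\lambda_-$ gives $D_k\succ I/\Lambda_-$.

Finally, $W_{l-1}^+$ is invariant under $D_{l-1}$. An update in the last pass of the loop therefore only replaces the block $J_{l-1}$ by $U(J_{l-1},s_{l-1})$. Lemma 3.5, applied to $X=\operatorname{diag}(J_{l-1},1)$, shows that the eigenvalues of this block stay in $\Omega$. So (4.2) holds for $k=l$ too. □

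By part 2, $x_k$ minimizes the residual over $x_0+GZ_k$. For $A$ of maximal rank these are the iterates of [16]; see Corollary 4.5 and Theorem 4.6 there. The delay therefore does not slow down the solution of the system.

COROLLARY 4.2. *If, in addition, $\lambda_{\min}(D_0)\le1\le\lambda_{\max}(D_0)$, then for all $k$*
$$\kappa(D_k)\le12\,\kappa(D_0)\quad(d=1),\qquad\kappa(D_k)\le\Bigl(\frac d{d-1}\Bigr)^2\kappa(D_0)\quad(d\text{ even}).$$

*Proof.* Take $\lambda_\pm=\|D_0^{\pm1}\|\ge1$ in (4.1) and (4.2). □

The additional hypothesis can always be met by dividing $H_0$ by any Rayleigh quotient of $D_0$. This does not change $\kappa(D_0)$.

COROLLARY 4.3. *Under the hypotheses of Theorem 4.1, run the algorithm for $N$ right-hand sides, and start each run with the matrix returned by the previous one. Let $H_0$ be the first starting matrix, $\rho_0:=\operatorname{rk}(H_0-G)$, and $\lambda_\pm:=\max(1,\|D_0^{\pm1}\|)$.*

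1. *The bounds (4.1) or (4.2) hold for every matrix of every run.*
2. *All runs together take at most $N+\rho_0$ steps.*
3. *If the projected initial residuals span $\mathcal R$, then the last matrix is $G$, which is $A^+$ if $\mathcal R(H_0)\subset\mathcal R(A^T)$. It is reached after exactly $\rho_0$ nonzero corrections, and no sequence of rank-one corrections leads from $H_0$ to $G$ with fewer.*

*Proof.* By (2.1), $G$ is the same in all runs. By part 5 of the theorem, a complete run only replaces some eigenvalues by $1$. This gives part 1.

Since $G$ is injective on $\mathcal R$, we have $\operatorname{rk}(H-G)=\operatorname{rk}(D-I)$, and each nonzero correction lowers this number by one. The eigenvalues of a symmetric operator on one of its Krylov spaces $\mathcal K$ are simple. A run with $l$ steps therefore lowers the rank by at least $l-1$, which gives part 2.

By (2.3) and part 5 of the theorem, the last operator fixes every projected initial residual. If these span $\mathcal R$, it is $I$. Minimality follows from the subadditivity of the rank. □

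REMARK 4.4. If numbers $0\le\mu_1<1<\mu_2$ with $\mu_1I\prec D_0\prec\mu_2I$ are known, then delay one suffices to preserve this enclosure exactly. In place of Rule 1, take $\mu=\mu_1$ if $(Dw,w)\ge1$ and $\mu=\mu_2$ otherwise, and put
$$\tilde D:=\frac{D-\mu I}{1-\mu},\qquad s:=\tilde Dw .$$
Then $\tilde D\succ0$ and $(\tilde Dw,w)\ge1$, so part 2 of Lemma 3.1 gives $0\prec U(\tilde D,s)\preceq\tilde D$. Since $U(\tilde D,s)=(U(D,s)-\mu I)/(1-\mu)$, the enclosure holds for $U(D,s)$. Parts 1, 2, 3 and 5 of Theorem 4.1 remain valid with the same proof.

## 5. Comparison with scaled updates and lower bounds.

In this section $A$ is square and nonsingular, $H_0=A^T$ and $x_0=0$. Thus $D_0=AA^T$ and $r_0=b$.

EXAMPLE 5.1. The method of [16] sets $D_{k+1}=U(\gamma_kD_k,z_k)$ with $z_k=\alpha_kD_kr_k$. It takes $\gamma_k=1$ unless
$$1\le\alpha_k\le1+(D_kr_{k+1},r_{k+1})/(D_kr_k,r_k),$$
and in that case the value proposed in its step 4 satisfies $\gamma_k>\alpha_k$. With $q=z_k/\|z_k\|$, one has $\alpha_k=(D_k^{-1}q,q)$, and the right-hand side above equals $\alpha_k(D_kq,q)$. Scaling therefore occurs exactly when $(D_k^{-1}q,q)\ge1$ and $(D_kq,q)\ge1$.

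For $0<\varepsilon\le1$ let
$$D_0=\begin{bmatrix}2&1&0\\1&2+\varepsilon&1\\0&1&1\end{bmatrix},\qquad A=D_0^{1/2},\qquad b=D_0^{-1}e_1 .$$
Then $\|D_0\|\le5$ and $\|D_0^{-1}\|\le\operatorname{tr}D_0^{-1}\le6$. The vectors $z_0,z_1,z_2$ are multiples of $e_1,e_2,e_3$. Since $\alpha_0=(1+\varepsilon)/(1+2\varepsilon)<1$, we get $\gamma_0=1$ and
$$D_1=\begin{bmatrix}1&0&0\\0&1+\varepsilon&1\\0&1&1\end{bmatrix}.$$
Now $\alpha_1=1/\varepsilon$ and $(D_1e_2,e_2)>1$, so $\gamma_1>1/\varepsilon$. The final matrix is $D_3=\operatorname{diag}(\gamma_1\gamma_2,\gamma_2,1)$. Hence $\kappa(D_3)>1/\varepsilon$, although $\kappa(D_0)\le30$. On the same data, our algorithm with $d=1$ has $\kappa(D_k)\le90$ by (4.1), and it returns $A^{-1}$.

One might hope to avoid the delay by a good choice of $\gamma_0$, followed by unscaled corrections. The next result rules this out when $\gamma_0$ is computed from a fixed number of Krylov moments.

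PROPOSITION 5.2. *Fix $N\ge0$, and let $\gamma_0>0$ be any function of the moments $(D_0^ir_0,r_0)$, $0\le i\le N$. There are a nonsingular diagonal matrix $A$, a vector $b$ and an index $j<l$ such that no symmetric $D$ with $\operatorname{rk}(D-\gamma_0D_0)\le j$ equals the identity on $Z_j$.*

*Proof.* For diagonal $D_0$, the moments are those of the measure whose nodes are the diagonal entries and whose weights are the squared components of $b$. Start with $N+1$ distinct positive nodes with positive weights. Let $\gamma_0$ belong to their moments, and put $\tau:=1/\gamma_0$. Add $N+3$ new nodes in $(0,\tau)$ and $N+3$ new nodes in $(\tau,\infty)$. These $3N+7$ distinct nodes define $D_0=A^2$.

Give the upper new nodes small positive weights and the lower ones weight zero. By solving a Vandermonde system, correct the original weights so that they stay positive and the moments up to order $N$ are unchanged. Call this weight vector $\omega^+$. Define $\omega^-$ in the same way, with the upper and lower nodes exchanged.

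Put $j:=2N+3$. All convex combinations of $\omega^+$ and $\omega^-$ give the same $\gamma_0$ and have $l>j$. Taking $b\ge0$, the space $Z_j$ varies continuously along this segment. At both ends $Z_j$ is a hyperplane of $\mathcal K$. By interlacing, the compression of $D_0$ to $Z_j$ has at least $N+2$ eigenvalues above $\tau$ for $\omega^+$, and at most $N+1$ for $\omega^-$. So for some combination it has the eigenvalue $\tau$. With $E:=I-\gamma_0D_0$, there is then a nonzero $s\in Z_j$ with $s\perp EZ_j$.

The map $E$ is injective on $Z_j$, since otherwise a nonzero polynomial in $D_0$ of degree at most $j<l$ would annihilate $r_0$. If $D$ as in the statement existed, then $C:=D-\gamma_0D_0$ would agree with $E$ on $Z_j$. Its range would thus be $EZ_j$. By symmetry $Cs=0$, that is, $Es=0$, a contradiction. □

Next we show that the excess in (4.2) cannot be removed. Let $T_t$ be the symmetric tridiagonal matrix of order $n\ge2$ with diagonal $(1,\dots,1,t)$ and off-diagonal entries $\frac14$.

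PROPOSITION 5.3. *Let $\lambda\ge2$ and $0\ne s\in[[e_1,\dots,e_{n-1}]]$. There is a value $t$ such that the eigenvalues of $T_t$ lie in $[1/(2\lambda),2\lambda]$ and one of the following holds. Either $U(T_t,s)$ is undefined or not positive definite, or, for one of the two signs,*
$$\|T_t^{\pm1}\|\ge\lambda\qquad\text{and}\qquad\|U(T_t,s)^{\pm1}\|\ge\|T_t^{\pm1}\|+(48\lambda)^{-2n}.$$

*Proof.* Let $\|s\|=1$ and $\varepsilon:=(48\lambda)^{-2n}$. The eigenvalues of $T_1$ lie in $(\frac12,\frac32)$, so $T_t$ has at most one eigenvalue outside this interval. The vector $v=s-T_ts$ is nonzero and independent of $t$, and $\delta:=(v,s)$ satisfies $|\delta|\le\frac12$. If $\delta=0$, the update is undefined, and we take $t=1$.

Let $C_j$ be the Chebyshev polynomials of the second kind, and put
$$x(\mu):=\bigl(C_0(2\mu-2),\dots,C_{n-1}(2\mu-2)\bigr)^T .$$
For $|\mu-1|\ge\frac12$ the last component is nonzero. By the three-term recurrence, there is then a value $t$ with $T_tx(\mu)=\mu x(\mu)$. Since $|C_j(\xi)|\le(2|\xi|)^j$ for $|\xi|\ge1$, we also have $\|x(\mu)\|\le(4|\mu-1|)^n$.

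The components of $x(\mu)$ are orthonormal for a probability measure on $[\frac12,\frac32]$. So the polynomial $\pi(\mu):=(x(\mu),s)$ has modulus at least $1$ somewhere in that interval. By Chebyshev's inequality [17], a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\xi|)^n$ at real $\xi$ with $|\xi|\ge1$. After affine changes of variable this gives
$$\max_{[\lambda,2\lambda]}|\pi|\ge6^{-n},\qquad\max_{[1/(2\lambda),1/\lambda]}|\pi|\ge(12\lambda)^{-n}.$$
Each of these two intervals therefore contains a point $\mu$ at which $\hat x:=x(\mu)/\|x(\mu)\|$ satisfies $(\hat x,s)^2\ge\varepsilon$. For the corresponding $t$,
$$(U(T_t,s)\hat x,\hat x)=\mu+(1-\mu)^2(\hat x,s)^2/\delta .$$

If $\delta>0$, take $\mu\in[\lambda,2\lambda]$. Then $\|T_t\|=\mu$, and the last expression is at least $\mu+\varepsilon$.

If $\delta<0$, take $\mu\in[1/(2\lambda),1/\lambda]$. Then $\|T_t^{-1}\|=1/\mu$, and the expression is at most $\mu-\varepsilon/2$. If $U(T_t,s)$ is positive definite, its inverse has norm at least $1/(\mu-\varepsilon/2)\ge1/\mu+\varepsilon$. □

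To apply this, take $n=d+3$ and $b=e_1$, and let $A$ be the lower bidiagonal Cholesky factor of $T_t$. Only the last diagonal entry of $A$ depends on $t$. The first secant vector is chosen from $Z_{d+1}\subset[[e_1,\dots,e_{n-1}]]$, and on the latter space neither $A$ nor $A^T$ depends on $t$.

Every deterministic rule that sees $A$ only through these products therefore chooses the same $s$ for all $t$. By Proposition 5.3, such a rule either fails or incurs an excess of at least $(48\lambda)^{-2d-6}$ in a norm whose initial value lies in $[\lambda,2\lambda]$. For such a norm, (4.2) guarantees an excess of at most $\lambda^{2-d}$. For even $d\ge4$ and $\lambda\ge2$, both bounds are of the form $\lambda^{-cd}$ with $c$ between two positive absolute constants. In this sense the geometric decay in (4.2) is optimal.

## 6. Implementation and further discussion.

For each vector $w$ of an orthonormal basis of $W_k$, one stores $w$, $Gw$, $H_kw$ and $AH_kw$. After a correction these vectors are updated by (2.2) without new matrix products. A step then needs two products with $H_k$, namely $H_kr_k$ and $H_kz_k$, as in [16]. It also needs two products with $A$, at most one rank-one correction, and $O(d^2(m+n))$ further operations. Rule 1 requires no eigenvalue computation.

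For $H_0=A^T$ the matrices have the form
$$H_k=\Bigl(I+\sum_i\frac{u_iu_i^T}{(v_i,s_i)}\Bigr)A^T,$$
where the sum runs over the nonzero corrections made so far. One vector of length $n$ and one scalar per correction therefore suffice, so the storage advantage of [16] is retained. If also $x_0\in\mathcal R(A^T)$, then $x_l=x_0+A^+r_0=A^+b$ is the least squares solution of smallest norm.

The denominators need no separate safeguard in exact arithmetic. For a nonzero correction,
$$\frac{\|v_k\|^2}{|(v_k,s_k)|}=\|D_{k+1}-D_k\|\le\max(\|D_k\|,\|D_{k+1}\|),$$
and Theorem 4.1 bounds the right-hand side. The theorem also covers a run that is stopped early, so every intermediate $H_k$ can be used as a preconditioner.

We have not analyzed the loss of orthogonality caused by rounding errors. We also do not claim that the constants in (4.1) are best possible, and the exact rate of decay between (4.2) and Proposition 5.3 remains open.

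## REFERENCES

[1] R. E. Bank and T. F. Chan, *An analysis of the composite step biconjugate gradient method,* Numer. Math., 66 (1993), pp. 295–319.

[2] L. Bergamaschi, J. Marín, and A. Martínez, *Compact quasi-Newton preconditioners for SPD linear systems,* arXiv:2001.01062, 2020.

[3] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban, *Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems,* arXiv:2605.23761, 2026.

[4] J. R. Bunch, *Partial pivoting strategies for symmetric matrices,* SIAM J. Numer. Anal., 11 (1974), pp. 521–528.

[5] M. T. Chu, R. E. Funderlic, and G. H. Golub, *A rank-one reduction formula and its applications to matrix factorizations,* SIAM Rev., 37 (1995), pp. 512–530.

[6] J. Cullum and R. K. Brayton, *Some remarks on the symmetric rank-one update,* J. Optim. Theory Appl., 29 (1979), pp. 493–519.

[7] W. C. Davidon, *Variance algorithm for minimization,* Comput. J., 10 (1968), pp. 406–410.

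[8] W. C. Davidon, *Optimally conditioned optimization algorithms without line searches,* Math. Program., 9 (1975), pp. 1–30.

[9] R. Fletcher, *A new approach to variable metric algorithms,* Comput. J., 13 (1970), pp. 317–322.

[10] A. Forsgren and T. Odland, *On exact linesearch quasi-Newton methods for minimizing a quadratic function,* Comput. Optim. Appl., 69 (2018), pp. 225–241.

[11] D. Goldfarb, *Sufficient conditions for the convergence of a variable metric algorithm,* in Optimization, R. Fletcher, ed., Academic Press, London, 1969, pp. 273–281.

[12] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications,* Princeton University Press, Princeton, 2010.

[13] H. Kleinmichel, *Quasi-Newton-Verfahren vom Rang-Eins-Typ zur Lösung unrestringierter Minimierungsprobleme, Teil 1,* Numer. Math., 38 (1981), pp. 219–228.

[14] K. Löwner, *Über monotone Matrixfunktionen,* Math. Z., 38 (1934), pp. 177–216.

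[15] A. Mohsen and J. Stoer, *A variable metric method for approximating inverses of matrices,* ZAMM, 81 (2001), pp. 435–446.

[16] A. Mohsen and J. Stoer, *A rank-one updating approach for solving systems of linear equations in the least squares sense,* Electron. Trans. Numer. Anal., 29 (2008), pp. 97–115.

[17] T. J. Rivlin, *Chebyshev Polynomials,* 2nd ed., Wiley, New York, 1990.

[18] E. Spedicato, *A class of rank-one positive definite quasi-Newton updates for unconstrained minimization,* Optimization, 14 (1983), pp. 61–70.

[19] S. vom Dahl, A. De Marchi, and C. Kanzow, *Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization,* arXiv:2605.11627, 2026.

[20] H. Wolkowicz, *Measures for symmetric rank-one updates,* Math. Oper. Res., 19 (1994), pp. 815–830.
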